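\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\vskip 0.2cm\noindent\textbf{STEP-#1:} \emph{#2}}

\begin{document}

\title[The sharp order of the constant in Hypothesis (R)]
{The Sharp Order of the Constant in the Gramian Hypothesis (R) for Fully Actuated Parabolic Systems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
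\keywords{Approximate controllability, controllability Gramian, minimum-energy control, analytic semigroup, Steklov problem}

\begin{abstract}
Jindal, Arora and Mohan study the approximate controllability of hemivariational inequalities under a hypothesis (R), which asks that the minimum-energy trajectories of the linear system be bounded by a constant $C_0$ times the norm of their endpoint. They verify it for diagonal systems. In this paper, we examine how far this verification extends, for equations without memory. For a bounded analytic semigroup on a Hilbert space and any surjective control operator with condition number $\kappa$, we first prove (R) with $C_0\le C\kappa\sqrt{\log(e\kappa)}$, where $C$ depends only on the sectoriality constants. We then show that this order is optimal. For the Dirichlet heat equation on $(0,\pi)$ with time horizon $a$, the worst case over all control operators with condition number at most $\kappa$ is, up to absolute constants,
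\[
\kappa\Big(1+\log\log(e\kappa)+\min\big\{a^{-1/2},\sqrt{\log(e\kappa)}\big\}\Big).
\]
Finally, we consider systems that are diagonal in a Schauder basis, with eigenvalues tending to $-\infty$ and an injective control operator. Unless this operator is onto, an arbitrarily small change of the inner product of the control space destroys (R). This always happens when the state space is not isomorphic to a Hilbert space.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Literature survey}
A standard way to prove approximate controllability of a semilinear system is to insert a regularized minimum-energy control into a fixed point argument. The immediate bound on the resulting trajectories grows like the inverse of the regularization parameter, so the method normally requires a bounded nonlinearity (see the discussion in \cite{KDP}). Jindal, Arora and Mohan \cite{JAM} treat nonlinearities of sublinear growth in Banach spaces by assuming Hypothesis (R) below, which they take from Pinaud and Henr\'iquez \cite{PH}. It is assumed in \cite[Theorems 4.7 and 4.8]{JAM}. In the second of these theorems, the admissible Lipschitz constants are inversely proportional to $2C_0+1$, where $C_0$ is the constant in (R).

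All the verifications of (R) in \cite{JAM} concern systems in which the generator and the control operator are diagonal in the same basis \cite[Examples 5.2, 5.3, 5.5 and Theorem 5.4]{JAM}. The operator to be estimated is then an explicit multiplier. This leaves open whether (R) holds without such a structure, even for an invertible control operator, and how large $C_0$ can be.

The operator in (R) is familiar in other settings. It describes the optimal trajectories of the minimum-energy problem, whose Riccati equation was studied by Acquistapace and Gozzi \cite{AG}. It also gives the mean of the Ornstein--Uhlenbeck bridge as a function of its endpoint. Goldys and Maslowski \cite[Section 2]{GM} bound it with respect to the Cameron--Martin norm of the endpoint and extend it as a measurable linear map. Hypothesis (R) asks for a bound with respect to the weaker norm of the state space. We are not aware of an earlier dimension-free bound of this kind for general non-commuting systems.

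\subsection{The model problem}
Let $\V$ be a real Banach space, $\UU$ a real Hilbert space, $B\in\mathcal L(\UU,\V)$, and $\A$ the generator of a $C_0$-semigroup $(\Sg(t))_{t\ge0}$ on $\V$. We consider the linear system of \cite{JAM} with vanishing memory kernels,
\[
q'(t)=\A q(t)+Bu(t),\quad t\in I=[0,a],\qquad q(0)=0,
\]
together with the operators
\[
R(t)=\int_0^t\Sg(t-s)BB^*\Sg(a-s)^*\,ds,\qquad t\in I.
\]
The control of least $\mathrm L^2$-norm that reaches $R(a)\varphi$ is $B^*\Sg(a-\cdot)^*\varphi$, and its trajectory is $R(\cdot)\varphi$. Let $C_0(\A,B,a)$ be the least $C_0\in[1,\infty]$ such that
\[
\|R(t)\varphi\|_{\V}\le C_0\|R(a)\varphi\|_{\V}\quad\text{for all }t\in I,\ \varphi\in\V^*.
\]
In all the systems considered here $B$ has dense range, so $R(a)$ is injective. The hypothesis in question is
\begin{itemize}
\item[\textit{(R)}] $C_0(\A,B,a)=\sup_{t\in I}\|R(t)R(a)^{-1}\|_{\mathcal L(\operatorname{Im}R(a),\V)}<\infty$.
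\end{itemize}
When $\V$ is a Hilbert space, we define the condition number and the worst-case constant by
\[
\kappa(B)=\frac{\|B\|}{\inf_{\|\varphi\|=1}\|B^*\varphi\|},\qquad
\mathcal C(\A,a,\kappa)=\sup\{C_0(\A,B,a):B\in\mathcal L(\V),\ \kappa(B)\le\kappa\}.
\]
Thus $\kappa(B)<\infty$ exactly when $B$ is onto, that is, when the system is fully actuated. We obtain the following results.
\begin{enumerate}
\item If $\V$ is a Hilbert space, $\A$ satisfies the sectoriality condition \textit{(A1)} of Section \ref{sec2} and $\kappa(B)\le\kappa$, then $C_0\le C\kappa\sqrt{\log(e\kappa)}$, where $C$ depends only on the constants in \textit{(A1)} (Theorem \ref{thm-upper}).
\item For the Dirichlet Laplacian $\Delta$ in $\mathrm L^2(0,\pi)$, all $a>0$ and all $\kappa\ge1$,
\begin{equation}\label{main}
\mathcal C(\Delta,a,\kappa)\asymp\kappa\Big(1+\log\log(e\kappa)+\min\big\{a^{-1/2},\sqrt{\log(e\kappa)}\big\}\Big)
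\end{equation}
with absolute constants. On the cube $(0,\pi)^3$, the worst case has order $\kappa\sqrt{\log(e\kappa)}$ for every fixed sufficiently small $a$ (Theorem \ref{thm-main}). Hence the order in (1) cannot be improved.
\item Suppose that $\A$ and $B$ are diagonal in a Schauder basis, the eigenvalues of $\A$ are negative and tend to $-\infty$, and $B$ is injective. Then (R) survives all small changes of the inner product of $\UU$ if and only if $B$ is onto, which forces $\V$ to be isomorphic to a Hilbert space (Theorem \ref{thm-banach}).
\end{enumerate}
The operators that give the lower bounds in (2) are finite-rank perturbations of the identity, and hence nonlocal in space. Note also that the failure of (R) does not imply the failure of approximate controllability.

\subsection{Novelties, difficulties and approaches}
\begin{itemize}
\item[(1)] Without a common diagonalization we have no formula for $R(a)^{-1}$. We use instead an identity for the autocorrelation of the optimal control. Positive definiteness and a local Bernstein inequality turn a crude bound, polynomial in $\kappa$, into an energy bound of order $\log\kappa$. We pass from the control to the state by the Plancherel argument of de Simon \cite{dS}.
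\item[(2)] For the lower bounds we construct the control first and the operator $B$ afterwards. The term $\log\log\kappa$ comes from a truncated Hilbert kernel, as in Fej\'er's example of large Fourier partial sums, completed by a Fej\'er--Riesz factorization.
\item[(3)] The term $\sqrt{\log\kappa}$ is analogous to the $\sqrt n$ growth in Steklov's problem on orthogonal polynomials, whose sharpness is due to Aptekarev, Denisov and Tulyakov \cite{ADT}. Our use of a large family of mutually orthogonal frequencies is inspired by the point mass constructions of Rakhmanov \cite{Ra} and of \cite[Theorem 2.1]{ADT}, although we need no result from those papers. The additional difficulty is that a self-adjoint generator supplies only real exponentials. We overcome it by interpolation and one extra control channel.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec2} collects three classical inequalities. The upper bounds are proved in Section \ref{sec3} and the lower bounds in Section \ref{sec4}. Section \ref{sec5} contains examples and the result on diagonal systems in Banach spaces.

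\section{Preliminaries}\label{sec2}
We write $|\cdot|$ for Hilbert norms. Inner products are extended \emph{bilinearly} to complexifications, so that they preserve holomorphy. The letters $C,c$ denote positive constants that may change from line to line. A change of variables gives
\begin{equation}\label{scaling}
C_0(\A,B,a)=C_0(\Lambda^{-1}\A,\beta B,\Lambda a)\quad\text{for all }\Lambda,\beta>0.
\end{equation}
As in \cite{JAM}, we use the following condition.
\begin{itemize}
\item[\textit{(A1)}] There are $M_0>0$ and $\vartheta\in(\pi/2,\pi)$ such that every $\lambda\ne0$ with $|\arg\lambda|<\vartheta$ belongs to the resolvent set of $\A$ and satisfies $\|(\lambda-\A)^{-1}\|\le M_0/|\lambda|$.
\end{itemize}
Under \textit{(A1)} there are $M\ge1$ and $\theta\in(0,\pi/6]$, depending only on $M_0$ and $\vartheta$, such that $\Sg$ is holomorphic in the sector $|\arg z|<\theta$ and satisfies there
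\begin{equation}\label{analytic}
\|\Sg(z)\|\le M,\qquad \|\A\Sg(z)\|\le M/|z|.
\end{equation}
In a Hilbert space the adjoint semigroup has the same properties.

\begin{lemma}[Local Bernstein inequality]\label{lem-B}
There is an absolute constant $C_1\ge1$ with the following property. Let $z_0\in\R$, $m\ge1$, $K>0$, and let $f$ be holomorphic in the disc $|z-z_0|<r$. If $|f|\le e^mK$ in the disc and $|f|\le K$ on its real diameter, then $|f'(z_0)|\le C_1mK/r$.
\end{lemma}
\begin{proof}
We may take $z_0=0$ and $r=K=1$. The two-constants theorem in each half-disc gives
\[
\log|f(z)|\le\frac{2m}{\pi}\Big|\arg\frac{1+z}{1-z}\Big|\le Cm|z|\quad\text{for }|z|\le1/2.
\]
Cauchy's estimate on the circle $|z|=1/(2m)$ completes the proof.
\end{proof}

The next lemma is a special case of the Tur\'an--Nazarov inequality.
\begin{lemma}[\cite{Na}]\label{lem-T}
There is an absolute constant $C_2\ge1$ such that every sum $f(s)=\sum_{j=1}^Nf_je^{-\lambda_js}$ with $0\le\lambda_j\le N$ satisfies $\max_{[0,2]}|f|\le C_2^N\max_{[0,1]}|f|$.
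\end{lemma}

We also need the observability estimate for the one-dimensional heat equation.
\begin{lemma}[\cite{Se,TT}]\label{lem-S}
There is an absolute constant $C$ such that, for all $T>0$ and $(c_k)\in\ell^2$,
\[
\sum_{k\ge1}|c_k|^2e^{-2k^2T}\le Ce^{C/T}\int_0^T\Big|\sum_{k\ge1}c_ke^{-k^2t}\Big|^2dt.
\]
\end{lemma}
By expansion in an orthonormal basis, Lemma \ref{lem-S} also holds for coefficients in a Hilbert space.

\section{Upper Bounds for Surjective Control Operators}\label{sec3}
In this section $\V$ is a Hilbert space, \textit{(A1)} holds and $\kappa(B)\le\kappa$. Constants depend only on $M_0$ and $\vartheta$. By \eqref{scaling}, we may assume that $a=1$ and $|\zeta|\le|B^*\zeta|\le\kappa|\zeta|$ for all $\zeta\in\V$. We put
\[
n=\log(e\kappa),\qquad\rho=\tfrac12\sin\theta\le\tfrac14.
\]
Fix $\varphi\in\V$ such that $y=R(1)\varphi$ satisfies $|y|\le1$. In reversed time, the control and the trajectory are
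\[
u(s)=B^*\Sg(s)^*\varphi\quad(s\ge0),\qquad
x(s)=R(1-s)\varphi=\int_s^1\Sg(r-s)Bu(r)\,dr\quad(0\le s\le1).
\]
The vector $v=B^*(BB^*)^{-1}y$ satisfies $Bv=y$ and $|v|\le1$. Computing $\ip{y}{\Sg(z)^*\varphi}$ in two ways, we obtain the basic identity
\begin{equation}\label{auto}
\int_0^1\ip{u(s)}{u(s+z)}\,ds=\ip{v}{u(z)},\qquad z\ge0.
\end{equation}

\subsection{Estimates for the control}
\begin{lemma}\label{lem-crude}
The function $u$ is holomorphic in the sector $|\arg z|<\theta$, and $|u(z)|\le C\kappa^3/|z|$ at the points of this sector with $|z|\le2$.
\end{lemma}
\begin{proof}
Let $\lambda=M^2\kappa^2/2$, $\psi=(\lambda-\A^*)^{-1}\varphi$ and $g(s)=B^*\Sg(s)^*\psi$. Then $u=\lambda g-g'$, and $|g(1)|\le\kappa M|g(s)|$ for $0\le s\le1$. Therefore
\[
|\psi|\ge\ip{y}{\psi}=\int_0^1\ip{u}{g}\,ds
=\lambda\int_0^1|g|^2ds-\tfrac12|g(1)|^2+\tfrac12|g(0)|^2\ge\tfrac12|\psi|^2.
\]
Thus $|\psi|\le2$, and \eqref{analytic} gives $|u(z)|\le2\kappa M(\lambda+1/|z|)$.
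\end{proof}

We call a number $m\ge1$ \emph{admissible} if $|u(z)|^2\le e^m$ in the complex disc $|z-1|\le\rho$. By Lemma \ref{lem-crude}, $m=Cn$ is admissible. Let us introduce the $\UU$-valued measure $\mu$ on $\R$ and the functions $\mu_h$, $\gamma$ given by
\[
\mu=v\delta_0-u\mathbf 1_{[0,1]}\,ds,\qquad
\mu_h(s)=\mu((s-h,s]),\qquad
\gamma(z)=-\int_{1-z}^1\ip{u(s)}{u(s+z)}\,ds\quad(0\le z\le1).
\]

\begin{lemma}\label{lem-mu}
If $m$ is admissible, then $|\gamma|\le Cm$ on $[0,\rho/2]$, and
\begin{equation}\label{muh}
\int_\R|\mu_h|^2ds\le C(h+mh^2)\quad\text{for }0<h\le1.
\end{equation}
\end{lemma}
\begin{proof}
We proceed in three steps.
\step{I}{The function $\gamma$ has an odd holomorphic extension.}
We have
\[
\gamma(z)=-z\int_0^1\ip{u(1-\tau z)}{u(1+(1-\tau)z)}\,d\tau.
\]
The right-hand side is holomorphic and bounded by $e^m$ in the disc $|z|<\rho$. The substitution $\tau\mapsto1-\tau$ shows that it is odd.

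\step{II}{The function $\gamma$ gives the autocorrelation of $\mu$.}
The image of the measure $\ip{d\mu(r)}{d\mu(r')}$ under $(r,r')\mapsto r'-r$ is even and has an atom of mass $|v|^2$ at the origin. By \eqref{auto}, its density at $z\in(0,1)$ is
\[
\int_0^{1-z}\ip{u(s)}{u(s+z)}\,ds-\ip{v}{u(z)}=\gamma(z).
\]
Put $\Theta_h(z)=h^{-2}(h-|z|)_+$, a kernel of integral one. Fubini's theorem yields
\begin{equation}\label{Gamma}
\Gamma_h(z):=h^{-2}\int_\R\ip{\mu_h(s)}{\mu_h(s+z)}\,ds
=|v|^2\Theta_h(z)+\int_{-1}^1\Theta_h(z-\zeta)\gamma(|\zeta|)\,d\zeta.
\end{equation}
By the Cauchy--Schwarz inequality, $|\Gamma_h(z)|\le\Gamma_h(0)$.

\step{III}{Absorption.}
Let $Q=\max_{0\le z\le\rho}(\rho-z)|\gamma(z)|$ be attained at $z_0<\rho$. Put $d=\rho-z_0$ and $K=1+2Q/d$. Then $|\gamma(z)|\le K$ for real $z$ with $|z|\le z_0+d/2$. Lemma \ref{lem-B}, applied in discs of radius $d/4$, gives $|\gamma'(z)|\le4C_1mK/d$ for real $z$ with $|z|\le z_0+d/4$.

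Take $h=d/(32C_1m)$. By \eqref{Gamma},
\[
|\Gamma_h(z)-\gamma(z)|\le\frac1h+\frac K8\quad\text{for }z=0\text{ and }z=z_0.
\]
Since $\gamma(0)=0$ and $|\Gamma_h(z_0)|\le\Gamma_h(0)$, we get $Q/d=|\gamma(z_0)|\le2/h+K/4$. This reads $Q\le64C_1m+d/4+Q/2$. Hence $Q\le Cm$, which proves the first assertion.

For $h\le\rho/2$, formula \eqref{Gamma} now gives $\Gamma_h(0)\le1/h+Cm$, which is \eqref{muh}. For the remaining $h\le1$, write $\mu_h$ as a sum of $k=\lceil2/\rho\rceil$ translates of $\mu_{h/k}$.
\end{proof}

\begin{lemma}\label{lem-energy}
For $0<r\le1/2$, we have $\int_r^1|u|^2ds\le Cn/r$.
\end{lemma}
\begin{proof}
Let $E=\sup_{0<r\le1/2}r\int_r^1|u|^2ds$, which is finite because $u$ is continuous on $[0,1]$. Fix $r\in(0,1/2]$ and define
\[
\Phi(z)=r\int_r^1\ip{u(s)}{u(s+z)}\,ds,\qquad|z|<\rho r/2.
\]
By Lemma \ref{lem-crude}, $\Phi$ is holomorphic and $|\Phi|\le C\kappa^6\le e^{Cn}$. For real $z\le0$, the Cauchy--Schwarz inequality gives $|\Phi(z)|\le2E$. For real $z\ge0$, Lemma \ref{lem-mu} with $m=Cn$ gives
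\[
|\Phi(z)|=r\Big|\int_r^{1-z}\ip{u(s)}{u(s+z)}\,ds-\gamma(z)\Big|\le E+Cn.
\]
By Lemma \ref{lem-B}, it follows that $|\Phi'|\le Cn(E+n)/r$ on $[-\rho r/4,0]$.

Let $h=\epsilon r/n$ with $0<\epsilon\le\rho/4$. Using \eqref{muh}, we find
\[
\frac1h\int_{-h}^0\Phi(z)\,dz=-\frac rh\int_r^1\ip{u}{\mu_h}\,ds\le C\sqrt{En/\epsilon}.
\]
Therefore $\Phi(0)\le C\epsilon(E+n)+C\sqrt{En/\epsilon}$. We take the supremum over $r$ and fix $\epsilon$ so that $C\epsilon\le1/2$. This gives $E\le Cn$.
\end{proof}

\subsection{Estimates for the trajectory}
\begin{lemma}\label{lem-x}
If $m$ is admissible, then $|x(s)|\le C\kappa(\sqrt m+\log(en))$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
Extend $x$ by zero outside $[0,1]$. Since $|x(0)|\le1$, it is enough to consider $s>0$.

\step{I}{Translates of $x$.}
For $\zeta$ in the domain of $\A^*$, we have $\ip{x}{\zeta}'=-\ip{x}{\A^*\zeta}-\ip{Bu}{\zeta}$ on $(0,1)$. Moreover, $x(0)=Bv$ and $x(1)=0$. Taking Fourier transforms, we obtain $(i\omega+\A)\widehat x(\omega)=B\widehat\mu(\omega)$. By \textit{(A1)}, $|\omega||\widehat x(\omega)|\le M_0\kappa|\widehat\mu(\omega)|$. Since $\widehat{\mu_h}(\omega)=(1-e^{-i\omega h})\widehat\mu(\omega)/(i\omega)$, Plancherel's theorem and \eqref{muh} give
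\begin{equation}\label{transl}
\|x-x(\cdot-h)\|_{\mathrm L^2(\R,\V)}\le C\kappa(h+mh^2)^{1/2},\qquad0<h\le1.
\end{equation}

\step{II}{Averages of $x$.}
Put $X_h=h^{-1}\int_{s-h}^sx(r)\,dr$. Then
\[
X_s=\frac1s\int_0^s\big(x(r)-x(r-s)\big)dr,\qquad
X_h-X_{2h}=\frac1{2h}\int_{s-h}^s\big(x(r)-x(r-h)\big)dr.
\]
By \eqref{transl}, $|X_s|\le C\kappa\sqrt m$ and $|X_h-X_{2h}|\le C\kappa(1+\sqrt{mh})$. Let $J$ be the least positive integer with $2^J\ge n$. Summing over $h=2^{-j}s$, $1\le j\le J$, we get
\[
|X_{2^{-J}s}|\le C\kappa(\sqrt m+J).
\]

\step{III}{The remaining oscillation.}
For $0<h\le s/2$, we have
\[
x(s-h)-x(s)=\int_{s-h}^s\Sg(r-s+h)Bu(r)\,dr+\int_s^1\big[\Sg(r-s+h)-\Sg(r-s)\big]Bu(r)\,dr.
\]
By \eqref{analytic}, the bracket has norm at most $M\min\{2,h/(r-s)\}$. The Cauchy--Schwarz inequality and Lemma \ref{lem-energy} therefore give $|x(s-h)-x(s)|\le C\kappa\sqrt{nh/s}$. Hence $|x(s)-X_{2^{-J}s}|\le C\kappa$, which completes the proof.
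\end{proof}

\begin{theorem}\label{thm-upper}
Let $\V$ be a Hilbert space, let $\A$ satisfy (A1), and let $B\in\mathcal L(\UU,\V)$ satisfy $\kappa(B)\le\kappa$. Then (R) holds for every $a>0$, and
\[
C_0(\A,B,a)\le C(M_0,\vartheta)\,\kappa\sqrt{\log(e\kappa)}.
\]
For the Dirichlet Laplacian $\Delta$ in $\mathrm L^2(0,\pi)$, we also have, with an absolute constant $C$,
\[
C_0(\Delta,B,a)\le C\kappa\big(1+\log\log(e\kappa)+a^{-1/2}\big).
\]
\end{theorem}
\begin{proof}
The first bound is Lemma \ref{lem-x} with $m=Cn$.

For the second bound, the normalization \eqref{scaling} gives $u(z)=\sum_{k\ge1}u_ke^{-ak^2z}$ with $\sum_k|u_k|^2<\infty$. We apply Lemma \ref{lem-S} with $T=a/4$ and $c_k=u_ke^{-ak^2/4}$, followed by Lemma \ref{lem-energy}:
\[
\sum_{k\ge1}|u_k|^2e^{-ak^2}\le Ce^{C/a}a\int_{1/4}^{1/2}|u|^2ds\le Ce^{C/a}an.
\]
If $|z-1|\le\rho$, then $\operatorname{Re}z\ge3/4$, and the Cauchy--Schwarz inequality yields
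\[
|u(z)|^2\le Ce^{C/a}n\cdot a\sum_{k\ge1}e^{-ak^2/2}\le Ce^{C/a}n.
\]
Thus $m=C(a^{-1}+\log(en))$ is admissible, and Lemma \ref{lem-x} gives the result.
\end{proof}

\section{Lower Bounds}\label{sec4}
In this section $\V$ is an infinite-dimensional Hilbert space and $\A$ is self-adjoint and nonpositive, with compact resolvent. All constants are absolute. Our first lemma is a converse to \eqref{auto}. It turns an exponential sum that nearly satisfies this identity into a control operator.

\begin{lemma}\label{lem-real}
Let $0\le\lambda_0<\lambda_1<\dots<\lambda_N$ be eigenvalues of $-\A$, and assume that $a\le1$ or $\lambda_1\ge1$. Let $u_1,\dots,u_N,v,w\in\R^\nu$ with $|v|\le2$ and $|w|=1$. Put $u(s)=\sum_{j=1}^Nu_je^{-\lambda_js}$ and
\[
d_j=\Big\langle u_j,\int_0^ae^{-\lambda_js}u(s)\,ds-v\Big\rangle,\qquad
Y(s)=\int_s^ae^{-\lambda_0(r-s)}\ip{w}{u(r)}\,dr.
\]
If $|d_j|\le1/N$ for $1\le j\le N$, $|Y(0)|\le1$ and $\kappa^2\ge9+2N\sum_j|u_j|^2$, then
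\[
\mathcal C(\A,a,\kappa)\ge\frac\kappa{30}\max_{0\le s\le a}|Y(s)|.
\]
\end{lemma}
\begin{proof}
In $\R^{\nu+1}$, put $\tilde v=(v,1)$ and $\tilde w=(w,Y(0)-\ip wv)$. Then $|\tilde v|^2\le5$, $|\tilde w|^2\le10$ and $\ip{\tilde w}{\tilde v}=Y(0)$. Let $e_0,\dots,e_N$ be unit eigenvectors for $\lambda_0,\dots,\lambda_N$, and let $e_*$ be a unit eigenvector for an eigenvalue $\lambda_*>\lambda_N$. Define $T:\V\to\R^{\nu+1}$ by
\[
Te_0=\frac\kappa6\tilde w,\qquad Te_j=\sqrt N\,(u_j,0)\quad(1\le j\le N),\qquad Te_*=\tilde v,
\]
with $T=0$ on the orthogonal complement of these vectors. The operator $B=(\Id+T^*T)^{1/2}$ satisfies
\[
\kappa(B)^2\le1+\tfrac{10}{36}\kappa^2+N\sum_j|u_j|^2+5\le\kappa^2.
\]

Take $\varphi=N^{-1/2}\sum_{j=1}^Ne_j-\lambda_*e_*$. Then $T\Sg(s)\varphi=(u(s),0)-\lambda_*e^{-\lambda_*s}\tilde v$, and
\[
R(a)\varphi=\int_0^a\Sg(2s)\varphi\,ds+\int_0^a\Sg(s)T^*T\Sg(s)\varphi\,ds.
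\]
The first term has norm at most $3/2$. The second term lies in the span of $e_0,\dots,e_N,e_*$. As $\lambda_*\to\infty$, its coordinates along $e_0$, $e_j$ and $e_*$ tend to
\[
\frac\kappa6\big(Y(0)-\ip{\tilde w}{\tilde v}\big)=0,\qquad\sqrt N\,d_j\qquad\text{and}\qquad-\tfrac12|\tilde v|^2,
\]
respectively. Hence $\limsup|R(a)\varphi|\le5$. On the other hand, for $0<s\le a$,
\[
\ip{R(a-s)\varphi}{e_0}=\int_s^ae^{-\lambda_0(r-s)}\ip{Te_0}{T\Sg(r)\varphi}\,dr\longrightarrow\frac\kappa6Y(s).
\]
This proves the lemma.
\end{proof}

\subsection{The iterated logarithm}
\begin{theorem}\label{thm-loglog}
For the Dirichlet Laplacian in $\mathrm L^2(0,\pi)$, all $a>0$ and all $\kappa\ge1$, we have
\[
\mathcal C(\Delta,a,\kappa)\ge c\kappa\big(1+\log\log(e\kappa)\big).
\]
\end{theorem}
\begin{proof}
Since $\mathcal C\ge1$, we may assume that $\kappa$ is large. Let $\ell\ge1$ be an integer and $N=2\ell$.

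\step{I}{A function with bounded Fourier transform and a large partial integral.}
For $s\ge0$, put
\[
t=2e^{-s}-1,\qquad\chi(t)=1-(1-t^2)^\ell,\qquad f(s)=\frac{(1+t)\chi(t)}t.
\]
Then $f$ is a real linear combination of $e^{-s},\dots,e^{-Ns}$. Since $ds=-dt/(1+t)$, we have
\begin{equation}\label{harm}
\int_0^\infty f\,ds=0,\qquad
\int_{\log2}^\infty f\,ds=-\int_0^1\frac{\chi(t)}t\,dt=-\frac12\sum_{k=1}^\ell\frac1k.
\end{equation}
The function $\chi$ is even, increases from $0$ to $1$ on $[0,1]$, and satisfies $|t\chi'(t)|\le2$ there. Write $\sigma=s-\log2$, so that $t=e^{-\sigma}-1$. It follows that, uniformly in $\ell$,
\[
f(s)=-\frac{\chi(\sigma)}\sigma+O(1)\quad\text{for }|\sigma|\le\tfrac12,\qquad
|f(s)|\le Ce^{-s}\quad\text{for }|\sigma|>\tfrac12.
\]
By the second mean value theorem, $\int_0^{1/2}\chi(\sigma)\sigma^{-1}\sin(\omega\sigma)\,d\sigma$ is bounded uniformly in $\omega\in\R$ and $\ell$. Hence, for an absolute constant $c_1>0$, the function
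\[
F(\lambda)=c_1\int_0^\infty e^{-\lambda s}f(s)\,ds=\sum_{j=1}^N\frac{F_j}{\lambda+j}
\]
satisfies $|F|\le1/2$ on the imaginary axis.

\step{II}{Spectral factorization.}
Let $\Pi(\lambda)=\prod_{j=1}^N(\lambda+j)$. The real even polynomial $(1-F(\lambda)F(-\lambda))\Pi(\lambda)\Pi(-\lambda)$ has leading term $(-1)^N\lambda^{2N}$ and no imaginary roots. It therefore equals $p(\lambda)p(-\lambda)$, where $p$ is real and monic of degree $N$. Put $G=1-p/\Pi=\sum_jG_j/(\lambda+j)$. Then
\[
F(\lambda)F(-\lambda)+(G(\lambda)-1)(G(-\lambda)-1)=1.
\]
Taking the residue at $\lambda=-j$, we get
\begin{equation}\label{residue}
F_jF(j)+G_j(G(j)-1)=0,\qquad1\le j\le N.
\end{equation}
Both $F$ and $G-1$ are bounded by one on the imaginary axis. Their products with $\Pi(\lambda)/\Pi(-\lambda)$ are thus bounded by one in the left half-plane, by the maximum principle. Evaluation at $\lambda=-j$ gives
\[
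|F_j|,\ |G_j|\le\frac{(N+j)!}{j!\,(j-1)!\,(N-j)!}\le N9^N.
\]

\step{III}{Transfer to the heat equation.}
We apply Lemma \ref{lem-real} to $\Lambda^{-1}\Delta$ with horizon $\Lambda a$, taking
\[
\lambda_0=\Lambda^{-1},\quad\lambda_j=\Lambda^{-1}\lceil\sqrt{j\Lambda}\,\rceil^2,\quad
u_j=(F_j,G_j),\quad v=(0,1),\quad w=(1,0).
\]
As $\Lambda\to\infty$, we have $j\le\lambda_j\to j$ for $1\le j\le N$. By \eqref{residue} and \eqref{harm}, $d_j\to0$, $Y(0)\to0$ and $|Y(\log2)|\to\frac{c_1}2\sum_{k\le\ell}1/k$. In view of \eqref{scaling}, we obtain $\mathcal C(\Delta,a,\kappa)\ge c\kappa\log(e\ell)$ whenever $\kappa^2\ge9+4N^4\,81^N$. Choosing $\ell$ to be a small multiple of $\log\kappa$ completes the proof.
\end{proof}

\subsection{The square root of the logarithm}
For a function $u$ with values in $\R^\nu$ and a vector $v\in\R^\nu$, we define the defect in \eqref{auto} by
\[
\mathcal D[u,v](z)=\int_0^1\ip{u(s)}{u(s+z)}\,ds-\ip{v}{u(z)}.
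\]
It is the sum of the defects of the coordinates. In the setting of Lemma \ref{lem-real} with $a=1$, it equals $\sum_jd_je^{-\lambda_jz}$.

\begin{lemma}\label{lem-trig}
For every integer $\ell\ge1$, there are a unit vector $v^\circ\in\R^6$ and an $\R^6$-valued finite sum $u^\circ(s)=\sum_\omega c_\omega e^{i\omega s}$, with real frequencies $|\omega|\le2\pi\ell$ and $\sum_\omega|c_\omega|\le C\ell^2$, such that $\mathcal D[u^\circ,v^\circ]\equiv0$. Moreover, the first two coordinates of $u^\circ(s)$ are $\sqrt P\cos s$ and $\sqrt P\sin s$, where $P\ge\ell/25$.
\end{lemma}
\begin{proof}
In this proof, $k$ runs over $1,3,\dots,2\ell-1$. The functions $\sin k\pi s$ and $\cos k\pi s$ are then mutually orthogonal on $[0,1]$ with squared norm $1/2$. Their integrals are $2/(k\pi)$ and $0$, respectively. Put
\[
g_1(s)=\frac13\Big(\ell-\sum_k\Big(\frac{4\ell}{k\pi}+\frac k\ell\Big)\sin k\pi s\Big).
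\]
Then $\int_0^1g_1\sin k\pi s\,ds=-k/(6\ell)$ and $\int_0^1g_1\cos k\pi s\,ds=0$. Expanding $g_1(s+z)$ by the addition formula, we obtain
\[
\mathcal D[g_1,0](z)=-P+\sum_kp_k\cos k\pi z,\qquad
P=-\frac\ell3\int_0^1g_1\,ds,\qquad
p_k=\frac19\Big(\frac2\pi+\frac{k^2}{2\ell^2}\Big)<\frac13.
\]
The sum of $j^{-2}$ over all odd $j\ge1$ is $\pi^2/8$, and the terms with $j>2\ell$ contribute at most $1/(4\ell)$. Hence
\[
3\int_0^1g_1\,ds=\ell\Big(1-\frac8{\pi^2}\sum_k\frac1{k^2}\Big)-\frac2\pi\in\Big[-\frac2\pi,\ \frac2{\pi^2}-\frac2\pi\Big],
\]
so that $\ell/25\le P\le\ell$.

Next, let $g_2(s)=\sum_kq_k\cos k\pi s$ with $q_k=1-\sqrt{1-2p_k}$. Then
\[
\mathcal D[g_2,1](z)=\sum_k\Big(\frac{q_k^2}2-q_k\Big)\cos k\pi z=-\sum_kp_k\cos k\pi z.
\]
Therefore $g=(\sqrt P,g_1,g_2)$ and $v=(0,0,1)$ satisfy $\mathcal D[g,v]\equiv0$. Finally, put $u^\circ(s)=(g(s)\cos s,\ g(s)\sin s)$ and $v^\circ=(v,0)$. Then $\mathcal D[u^\circ,v^\circ](z)=\mathcal D[g,v](z)\cos z=0$. The remaining assertions follow from the formulas, after a permutation of the coordinates.
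\end{proof}

\begin{theorem}\label{thm-sqrt}
There are absolute constants $\delta\in(0,1)$, $c>0$ and $X_0\ge1$ with the following property. Let $\A$ be a nonpositive self-adjoint operator with compact resolvent in an infinite-dimensional Hilbert space, let $a>0$, and let $X_0\le X\le\log\kappa$. If every closed subinterval of $[0,X]$ of length $\delta$ contains an eigenvalue of $-a\A$, then $\mathcal C(\A,a,\kappa)\ge c\kappa\sqrt X$.
\end{theorem}
\begin{proof}
By \eqref{scaling}, we may assume that $a=1$. Let $\delta=1/(16eC_2)$, with $C_2$ from Lemma \ref{lem-T}. Let $N\le X$ be a large integer, to be chosen in STEP-III, and put $\ell=\lfloor\delta N/(2\pi)\rfloor$. Select eigenvalues $\lambda_j\in[2j\delta,(2j+1)\delta]$ for $0\le j\le N$. Then $\lambda_{j+1}-\lambda_j\ge\delta$ and $\lambda_N\le3\delta N\le N$. Let $\mathcal P$ be the real span of $e^{-\lambda_1s},\dots,e^{-\lambda_Ns}$, with the norm $\|\cdot\|$ of $\mathrm C([0,1])$.

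\step{I}{Passage to real exponentials.}
Let $L_1,\dots,L_N$ be the Lagrange basis polynomials for the nodes $-\lambda_1,\dots,-\lambda_N$. For real $\omega$ with $|\omega|\le2\pi\ell$, we have $|i\omega+\lambda_j|\le4\delta N$, and hence
\[
|L_j(i\omega)|\le\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}\le(8e)^N.
\]
The nodes and $i\omega$ lie in the closed left half-plane. For $0\le s\le2$, the Hermite--Genocchi formula for the interpolation error of $\zeta\mapsto e^{\zeta s}$ therefore gives
\[
\Big|e^{i\omega s}-\sum_{j=1}^NL_j(i\omega)e^{-\lambda_js}\Big|
\le\frac{s^N}{N!}\prod_{j=1}^N|i\omega+\lambda_j|\le(8e\delta)^N=(2C_2)^{-N}.
\]
With $u^\circ$ from Lemma \ref{lem-trig}, put $\tilde u_j=\operatorname{Re}\sum_\omega c_\omega L_j(i\omega)$ and $\tilde u(s)=\sum_j\tilde u_je^{-\lambda_js}$. Then
\begin{equation}\label{approx}
\max_{[0,2]}|\tilde u-u^\circ|\le CN^2(2C_2)^{-N},\qquad\max_{[0,2]}|\tilde u|\le CN^2,\qquad|\tilde u_j|\le C^N.
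\end{equation}
The defect $D=\mathcal D[\tilde u,v^\circ]=\sum_jD_je^{-\lambda_jz}$ belongs to $\mathcal P$. By \eqref{approx} and Lemma \ref{lem-trig}, $|D_j|\le C^N$ and $\|D\|\le CN^4(2C_2)^{-N}$. Thus $4C_2^N\|D\|\le1$ once $N$ exceeds an absolute constant.

\step{II}{Exact cancellation of the defect.}
Consider the continuous map of $\mathcal P$ into itself given by
\[
f\longmapsto D+\int_0^1f(s)f(s+\cdot)\,ds.
\]
By Lemma \ref{lem-T}, the image of $f$ has norm at most $\|D\|+C_2^N\|f\|^2$. The closed ball of radius $2\|D\|$ is therefore invariant, and Brouwer's theorem provides a fixed point $f=\sum_jf_je^{-\lambda_js}$ with $\|f\|\le1/2$. Comparing coefficients, we find $f_j=D_j+f_j\int_0^1f(s)e^{-\lambda_js}ds$, whence $|f_j|\le2|D_j|$.

Put $u=(\tilde u,f)$ and $v=(v^\circ,1)$ in $\R^7$. Since $\mathcal D[f,1]=-D$, we have $\mathcal D[u,v]\equiv0$. Thus all the numbers $d_j$ in Lemma \ref{lem-real} vanish. Moreover, $|v|\le2$ and $9+2N\sum_j|u_j|^2\le e^{C_3N}$ for an absolute constant $C_3\ge1$.

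\step{III}{Choice of $w$ and $N$.}
Choose $w=(\cos\alpha,\sin\alpha,0,\dots,0)$ orthogonal to the vector $\int_0^1e^{-\lambda_0s}u(s)\,ds$. Then $Y(0)=0$, and \eqref{approx} gives
\[
Y(s)=\sqrt P\int_s^1e^{-\lambda_0(r-s)}\cos(r-\alpha)\,dr+O(1).
\]
The maximum over $s\in[0,1]$ of the modulus of this integral is a positive continuous function of $(\lambda_0,\alpha)\in[0,1]\times[0,2\pi]$. Hence $\max|Y|\ge c\sqrt N$ for large $N$. We take $N=\lfloor X/C_3\rfloor$, which is large when $X_0$ is large and satisfies $e^{C_3N}\le\kappa^2$. Lemma \ref{lem-real} completes the proof.
\end{proof}

\begin{theorem}\label{thm-main}
For the Dirichlet Laplacian in $\mathrm L^2(0,\pi)$, the two-sided estimate \eqref{main} holds for all $a>0$ and $\kappa\ge1$. For the Dirichlet Laplacian $\Delta_3$ in $\mathrm L^2((0,\pi)^3)$, we have
\[
\mathcal C(\Delta_3,a,\kappa)\asymp\kappa\sqrt{\log(e\kappa)}\quad\text{for all }0<a\le\delta/8,\ \kappa\ge1,
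\]
where $\delta$ is as in Theorem \ref{thm-sqrt}. All the implied constants are absolute.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm-upper}.

On the interval, let $X=\min\{\delta^2/(16a),\log\kappa\}$. If $X<X_0$, the minimum in \eqref{main} is bounded by an absolute constant, and Theorem \ref{thm-loglog} suffices. If $X\ge X_0$, then $a\le\delta^2/16$. For every integer $k\ge0$ with $ak^2\le X$, we then have
\[
a(k+1)^2-ak^2\le2\sqrt{aX}+a\le\delta.
\]
Thus Theorem \ref{thm-sqrt} applies, and together with Theorem \ref{thm-loglog} it gives \eqref{main}.

By Gauss's theorem, every integer $8j+3$ with $j\ge0$ is a sum of three odd squares, and is therefore an eigenvalue of $-\Delta_3$. For $a\le\delta/8$ and $\log\kappa\ge X_0$, Theorem \ref{thm-sqrt} applies with $X=\log\kappa$. For smaller $\kappa$, we use $\mathcal C\ge1$.
\end{proof}

\section{Applications}\label{sec5}
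We begin with a class of equations outside the diagonal framework.

\begin{ex}
Let $\Omega\subset\R^d$ be bounded and open, and consider
\[
\partial_tq=\operatorname{div}(\mathbf a(\xi)\nabla q)+b(\xi)u\ \text{ in }(0,a)\times\Omega,\qquad q=0\ \text{ on }(0,a)\times\partial\Omega,
\]
with $\V=\UU=\mathrm L^2(\Omega)$. The real matrix $\mathbf a$ is measurable, bounded and uniformly elliptic, but need not be symmetric. The gain $b$ is measurable, with $1\le b\le\kappa$. The associated form is coercive and sectorial, so \textit{(A1)} holds with constants depending only on the ellipticity bounds. Theorem \ref{thm-upper} gives (R) with $C_0\le C\kappa\sqrt{\log(e\kappa)}$, uniformly in $\Omega$ and $a$.
\end{ex}

The next example shows that analyticity cannot be omitted from Theorem \ref{thm-upper}, even for $B=\Id$.

\begin{ex}
Let $0<\epsilon\le1/2$, and put $\beta=1$ on $(-\infty,0)$ and $\beta=\epsilon$ on $[0,\infty)$. In $\mathrm L^2(\R)$, consider the contraction semigroup
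\[
(\Sg(t)f)(\xi)=\frac{\beta(\xi)}{\beta(\xi-t)}f(\xi-t),
\]
with $B=\Id$ and $a=1$. The operator $\Sg(t)\Sg(t)^*$ is multiplication by $\beta(\xi)^2/\beta(\xi-t)^2$. For $\varphi$ supported in $(0,\epsilon^2)$, we obtain
\[
(R(1)\varphi)(\xi)=\big(\xi+\epsilon^2(1-\xi)\big)\varphi(\xi),\qquad
(R(\tfrac12)\varphi)(\xi)=\tfrac\epsilon2\,\varphi(\xi+\tfrac12).
\]
Hence $C_0\ge1/(4\epsilon)$. The orthogonal sum of these systems over $\epsilon=1/j$, $j\ge2$, violates (R).
\end{ex}

We now return to diagonal systems in Banach spaces. For an invertible $W\in\mathcal L(\UU)$, replacing $B$ by $BW$ amounts to measuring controls in the equivalent Hilbert norm $|W^{-1}\cdot|$. The set of controlled trajectories does not change.

\begin{theorem}\label{thm-banach}
Let $\V$ be a Banach space with a Schauder basis $(v_k)_{k\ge1}$, let $(e_k)_{k\ge1}$ be an orthonormal basis of $\UU$, and let $a>0$. Suppose that the $C_0$-semigroup $\Sg$ and the operator $B\in\mathcal L(\UU,\V)$ satisfy
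\[
\Sg(t)v_k=e^{-\lambda_kt}v_k,\qquad Be_k=b_kv_k,\qquad0<\lambda_k\to\infty,\qquad b_k\ne0.
\]
\begin{itemize}
\item[(a)] If $B$ is onto, then (R) holds for $BW$, for every invertible $W\in\mathcal L(\UU)$.
\item[(b)] If $B$ is not onto, then for every $\epsilon\in(0,1)$ there is a self-adjoint $W$, with $W-\Id$ of rank two and $\|W-\Id\|\le\epsilon$, such that (R) fails for $BW$.
\end{itemize}
In particular, case (b) occurs whenever $\V$ is not isomorphic to a Hilbert space.
\end{theorem}
\begin{proof}
Let $v_k^*$ be the coordinate functionals. Then $B^*v_k^*=b_ke_k$, so $B$ is injective. If $B$ is onto, it is an isomorphism, which justifies the last assertion. In that case $B^{-1}\Sg(t)B$ is a self-adjoint contraction semigroup on $\UU$. Let $R_{\UU}(t)$ be the operators associated with this semigroup and the control operator $W$. Then $R(t)=BR_{\UU}(t)B^*$, and (a) follows from Theorem \ref{thm-upper}. We prove (b) in two steps.

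\step{I}{A rank-two perturbation.}
Let $f=\sum_{k\ge2}f_ke_k$ with $0<|f|\le\epsilon$, and let $W$ be the positive square root of the operator $\zeta\mapsto\zeta+\ip f\zeta e_1+\ip{e_1}\zeta f$. Then $W-\Id$ has rank two and norm at most $\epsilon$. Put
\[
r_k=\int_0^ae^{-2\lambda_ks}ds,\qquad
g_k(t)=\frac1{r_k}\int_0^te^{-\lambda_1(t-s)-\lambda_k(a-s)}ds,\qquad
\tau_k(t)=\frac{g_k(t)}{g_k(a)}.
\]
We have $g_k(a)\to2$ as $k\to\infty$, so $\inf_kg_k(a)>0$. Also $\tau_k(a)=1$ and $0\le\tau_k(t)\le e^{-\lambda_k(a-t)}$. For a finite sum $\xi=\sum_{k\ge2}\xi_ke_k$, take $\varphi=\sum_k\xi_k(b_kr_k)^{-1}v_k^*$. The operators $R(t)$ associated with $BW$ satisfy
\begin{equation}\label{rank2}
R(a)\varphi=B\xi+b_1\Big(\sum_kf_k\xi_kg_k(a)\Big)v_1,\qquad
v_1^*(R(t)\varphi)=b_1\sum_kf_k\xi_kg_k(t).
\end{equation}

\step{II}{Choice of $f$.}
The range of $B$ is dense but not closed, so $B$ is not bounded below on any closed subspace of finite codimension. We can therefore choose inductively unit vectors $\xi^j\in\UU$, with finite successive supports in $\{k\ge2\}$, and times $t_j<a$, such that
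\[
\|B\xi^j\|_{\V}\le4^{-j},\qquad
\tau_k(t_j)\ge\tfrac34\ \text{ on }\operatorname{supp}\xi^j,\qquad
\tau_k(t_j)\le\tfrac14\ \text{ on }\operatorname{supp}\xi^{j+1}.
\]
Indeed, given $\xi^j$, we take $t_j$ close to $a$ and then take $\xi^{j+1}$ with sufficiently distant support. Put $f_k=\eta2^{-j}\xi^j_k/g_k(a)$ for $k\in\operatorname{supp}\xi^j$, and $f_k=0$ for all other $k$. For small $\eta>0$, we have $|f|\le\epsilon$.

Now let $\xi=2^j\xi^j-2^{j+1}\xi^{j+1}$. Then
\[
\sum_kf_k\xi_kg_k(t)=\eta\sum_k\big((\xi^j_k)^2-(\xi^{j+1}_k)^2\big)\tau_k(t).
\]
This sum vanishes at $t=a$ and is at least $\eta/2$ at $t=t_j$. By \eqref{rank2}, $\|R(a)\varphi\|_{\V}\le2^{1-j}$, whereas $|v_1^*(R(t_j)\varphi)|\ge|b_1|\eta/2$. Letting $j\to\infty$, we conclude that (R) fails.
\end{proof}

\begin{ex}
In \cite[Example 5.2]{JAM}, one has $\V=\mathrm L^p(0,\pi)$ with $2\le p<\infty$, the basis is the sine system, $\lambda_k=k^2$ and $b_k=e^{-k^l}$ with $l>0$. The operator $B$ is compact, so Theorem \ref{thm-banach}(b) applies for every such $p$, including $p=2$. It also applies to the Walsh--Laplacian of \cite[Example 5.5]{JAM} on the closed span of the Haar functions in $\mathrm L^p(0,1)$, for $1<p<\infty$, $p\ne2$, and every bounded injective diagonal $B$. In these cases (R) does not extend to any neighbourhood of $B$ in the operator norm.
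\end{ex}

\section{Conclusion and Future Work}
For bounded analytic semigroups in Hilbert spaces, surjectivity of the control operator can replace diagonality in the verification of (R), and the optimal order of the constant is $\kappa\sqrt{\log(e\kappa)}$. For the heat equation on an interval with a fixed horizon, the optimal order drops to $\kappa\log\log\kappa$ as $\kappa\to\infty$. For the diagonal systems of Theorem \ref{thm-banach}, surjectivity is also necessary for (R) to be stable under changes of the control norm.

Our lower bounds apply to the class considered in \cite{JAM}, since that class contains the equations without memory. Our upper bounds use the semigroup law through \eqref{auto}, and we have not extended them to resolvent families with memory. We also do not know whether the logarithmic factors are needed when $B$ is a multiplication operator.

\end{document}
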